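# Primal-dual subgradient method without averaging: convergence of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metel and Takeda solve non-smooth, non-Lipschitz convex programs by applying weighted dual averages to a Lagrangian with a single multiplier, and then averaging the iterates. We ask whether the iterates themselves converge. We prove that they approach the set of saddle points, with exact worst-case orders $\ln K/\sqrt K$ for the objective gap, $K^{-1/3}$ for the dual gap and $K^{-1/4}$ for the constraint violation. They can still fail to have a limit, even in the plane. A faster growing scaling sequence restores the limit and gives all three errors any exponent below $1/3$.

## 1 Introduction

The problems studied here have the form
$$
\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad f_i(x)\le 0,\ i=1,\dots,n,\qquad h_i(x)=0,\ i=1,\dots,p, \tag{1}
$$
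with $f$ and the $f_i$ convex and the $h_i$ affine. Metel and Takeda [12] merge the constraints into their largest violation $\overline f$, and run Nesterov's method of weighted dual averages [15] on $F(x,\lambda)=f(x)+\lambda\overline f(x)$. They show that the iterates stay in a bounded set, and that a weighted average of the first $K$ of them has error $O(1/\sqrt K)$. Our question is what the iterates do inside that set. Do they converge, and how fast?

There is reason to expect that they do not. The function $F$ is non-smooth, is linear in $\lambda$, and has no augmentation term. Descent-ascent methods typically circle the saddle points of bilinear functions [11], and the standard non-smooth guarantees concern averages [14, 15]. Convergence without averaging is usually obtained from smoothness and extragradient steps [7], from a dominant regularization or anchoring term [4, 18], or by modifying the saddle function [9, 20].

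For minimization without functional constraints, the last iterate of the subgradient method with standard step sizes has error of order $\ln K/\sqrt K$ [8, 19, 21]. Recent work settles the role of the dimension [2] and of anytime step sizes [10]. Newer parameter-free schemes return the best iterate [13], or treat functional constraints by level-set subproblems on a bounded domain [5]. We know of no result giving a rate, or even asymptotic feasibility, for the iterates of the method of [12].

We study scaling sequences $\beta_k$ of order $k^a$, where $a=1/2$ is the method of [12]. The worst-case behaviour of the $K$-th iterate is as follows.

| | $a=1/2$ | $1/2<a<2/3$ |
|---|---|---|
| objective gap | $\Theta(\ln K/\sqrt K)$ | $\Theta(K^{a-1})$ |
| dual gap | $\Theta(K^{-1/3})$ | $O(K^{-1/3})$ |
| constraint violation | $\Theta(K^{-1/4})$ | $\Theta(K^{-a/2})$ |
| limit of the iterates | may not exist | the saddle point nearest the start |

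The cause of convergence is the formulation in [12]: there is only one multiplier, and the derivative of $F$ with respect to it is non-negative. We show that this gives the saddle flow of $F$ a regularizing property like the one Brezis proved for gradient flows [3, Théorème 3.2]. General saddle flows do not have it. We transfer the property to the iterates using two known tools, the comparison of discrete and continuous monotone trajectories [16] and Campanato's iteration over scales [6, Ch. III].

## 2 Preliminaries

All norms are Euclidean, and we write $w=[x;\lambda]$. Let
$$
\overline f(x):=\max\big(0,f_1(x),\dots,f_n(x),|h_1(x)|,\dots,|h_p(x)|\big),\qquad F(x,\lambda):=f(x)+\lambda\overline f(x).
$$
The entry $0$ makes explicit the inequality $\overline f\ge0$ used in [12].

**Assumptions 1.**

1. The functions $f$ and $f_i$ are convex and finite on $\mathbb R^d$, and the $h_i$ are affine.
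2. Problem (1) has a solution $x^*$, with value $f^*$.
3. For some $\lambda^*\ge0$, $F(x,\lambda^*)\ge f^*$ for all $x$.

The third item follows from Slater's condition [12, Section 2]. The pairs $w^*=[x^*;\lambda^*]$ satisfying items 2 and 3 form the closed convex set $S$ of saddle points of $F$ on $\mathbb R^d\times\mathbb R_+$.

Given a starting point $w_0$, fix any $w^*\in S$ and put
$$
\rho:=\sqrt{\|w_0-w^*\|^2+1},\qquad D:=\{w:\|w-w^*\|\le\rho,\ \lambda\ge0\}.
$$
Let $L>0$ bound the norms of the subgradients of $f$ and $\overline f$ on the compact ball $\|x-x^*\|\le\rho$. For $w\in D$, $g\in\partial f(x)$ and $\overline g\in\partial\overline f(x)$,
$$
\|[g+\lambda\overline g;\,-\overline f(x)]\|\le C:=L(2\rho+\lambda^*+1).
$$
We measure a point by its objective gap $f(x)-f^*$, its violation $\overline f(x)$, and its dual gap $f^*-q(\lambda)$, where
$$
q(\lambda):=\min_{\|y-x^*\|\le\rho}F(y,\lambda).
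$$
The minimum is restricted to a ball because the unrestricted one can be $-\infty$ for every $\lambda<\lambda^*$.

The saddle operator of $F$, defined for $\lambda\ge0$ by
$$
T(w):=\{[g+\lambda\overline g;\,-\overline f(x)-\zeta]:\ g\in\partial f(x),\ \overline g\in\partial\overline f(x),\ \zeta\ge0,\ \zeta\lambda=0\},
$$
is maximal monotone [17], and its set of zeros is $S$. By [3, Théorème 3.1], every point of $\mathbb R^d\times\mathbb R_+$ is the start of a Lipschitz curve $z(t)=[\xi(t);\mu(t)]$ in that set with the following two properties. Its right derivative $\dot z(t)$ is minus the least norm element of $T(z(t))$, and $\|\dot z(t)\|$ is non-increasing. We call $z$ a *flow line*.

Since $\overline f\ge0$, the least norm element has $\zeta=0$, so
$$
-\dot\xi\in\partial_xF(\xi,\mu),\qquad \dot\mu=\overline f(\xi)\ge0. \tag{2}
$$
By monotonicity $\|z(t)-w^*\|$ is non-increasing. A flow line starting in $D$ therefore stays in $D$ and has speed at most $C$.

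## 3 Weighted dual method without averaging

For $a=1/2$, Algorithm 1 generates exactly the iterates of [12, Algorithm 1].

> **Algorithm 1** Weighted dual averages, last iterate
>
> **Input:** $w_0=[x_0;\lambda_0]$ with $\lambda_0\ge0$; $a\in[1/2,1)$; $s_0=0$; $\beta_{-1}=\beta_0=1$
>
> **for** $k=0,1,\dots$ **do**
>
> 1. $G_k=[g+\lambda_k\overline g;\,-\overline f(x_k)]$ for some $g\in\partial f(x_k)$, $\overline g\in\partial\overline f(x_k)$
> 2. $\overline G_k=G_k/\|G_k\|$ and $s_{k+1}=s_k+\overline G_k$
> 3. $w_{k+1}=w_0-s_{k+1}/\beta_k$
> 4. $\beta_{k+1}=\beta_k+\beta_k^{1-1/a}$

The last coordinate of $s_k$ is non-positive, so $\lambda_k\ge0$ and $G_k\in T(w_k)$. If $G_k=0$, then $w_k\in S$ and the method stops with all errors zero. We assume that this does not happen.

For $t\in[0,1]$ we have $1+t\le(1+t)^{1/a}\le1+3t$. Taking $t=\beta_k^{-1/a}$ shows that $\beta_k^{1/a}$ grows by between $1$ and $3$ in each step. Hence
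$$
k^a\le\beta_{k-1}\le\beta_k\le(4k)^a\qquad(k\ge1). \tag{3}
$$
With $b_k:=\beta_k-\beta_{k-1}$, the update reads
$$
\beta_kw_{k+1}=\beta_{k-1}w_k-\overline G_k+b_kw_0, \tag{4}
$$
and $1/\beta_{k-1}\le b_k\le1$ for $k\ge1$. We first extend the boundedness result of [12, 15] to all $a$.

**Property 1.** *All iterates lie in $D$, and for $k\ge1$,*
$$
\beta_k\|w_{k+1}-w^*\|^2\le\beta_{k-1}\|w_k-w^*\|^2+\frac1{\beta_{k-1}}+b_k\big(\|w_0-w^*\|^2-\|w_{k+1}-w_0\|^2\big). \tag{5}
$$

*Proof.* Let $v=w_k-\overline G_k/\beta_{k-1}$. Monotonicity gives $\langle\overline G_k,w_k-w^*\rangle\ge0$, so
$$
\|v-w^*\|^2\le\|w_k-w^*\|^2+\beta_{k-1}^{-2}.
$$
For $k=0$ this shows that $w_1\in D$. By (4), $w_{k+1}$ is a convex combination of $v$ and $w_0$, so
$$
\beta_k\|w_{k+1}-w^*\|^2=\beta_{k-1}\|v-w^*\|^2+b_k\|w_0-w^*\|^2-\frac{\beta_{k-1}b_k}{\beta_k}\|v-w_0\|^2 .
$$
Since $v-w_0=\frac{\beta_k}{\beta_{k-1}}(w_{k+1}-w_0)$, this proves (5). If $w_k\in D$, the right side of (5) is at most $\beta_k\rho^2$, because $1/\beta_{k-1}\le b_k$. ∎

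The next example shows that any convergence proof must use the particular form of $F$.

**Property 2.** *Consider minimizing $0$ subject to $x=0$ in $\mathbb R$. Run the method with $a=1/2$ on the ordinary Lagrangian $\lambda x$, $\lambda\in\mathbb R$, whose only saddle point is $0$. If $0<\|w_0\|\le1/10$, then $\|w_k\|\ge1/2$ for all $k\ge1$.*

*Proof.* Here $G_k=[\lambda_k;-x_k]$ is orthogonal to $w_k$, so $\|w_1\|\ge1$. If $k\ge1$ and $\|w_k\|\ge1/2$, then (4) gives
$$
\beta_k\|w_{k+1}\|\ge\sqrt{\beta_{k-1}^2/4+1}-\frac1{10\beta_{k-1}}\ge\frac{\beta_{k-1}}2+\frac1{2\beta_{k-1}}=\frac{\beta_k}2 .\qquad∎
$$

The central observation is that a flow line of $F$ cannot keep moving quickly inside a small set.

**Property 3.** *Every flow line satisfies, for all $t>0$,*
$$
t\,\|\dot z(t)\|\le3\max_{0\le s\le t}\|z(s)-z(0)\|.
$$

*Proof.* Let $\Delta>0$ be any upper bound on the maximum, and let $\phi(s)=F(z(s))$. The functions $z$, $f\circ\xi$ and $\overline f\circ\xi$ are locally Lipschitz, so they are differentiable at almost every $s$.

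By (2), the function $s'\mapsto F(\xi(s'),\mu(s))+\langle\dot\xi(s),\xi(s')\rangle$ is minimized at $s'=s$. For almost every $s$ its derivative there exists and vanishes, which gives
$$
\dot\phi=-\|\dot\xi\|^2+\dot\mu\,\overline f(\xi)=2\dot\mu^2-\|\dot z\|^2 . \tag{6}
$$
For $s\le u\le t$ we have $\mu(s)\le\mu(u)$. Together with convexity and $\overline f\ge0$, this yields
$$
\frac12\frac{d}{ds}\|\xi(s)-\xi(u)\|^2\le F(\xi(u),\mu(s))-\phi(s)\le\phi(u)-\phi(s).
$$
Integrating over $s\in[0,u]$,
$$
-\frac{\Delta^2}2\le u\phi(u)-\int_0^u\phi(s)\,ds=\int_0^us\,\dot\phi(s)\,ds.
$$
Substituting (6), and using that the speed is non-increasing,
$$
u^2\|\dot z(u)\|^2\le2\int_0^us\|\dot z(s)\|^2ds\le\Delta^2+4\int_0^us\,\dot\mu(s)^2ds=:Q(u).
$$
In particular $0\le u\dot\mu(u)\le\sqrt{Q(u)}$. Hence $\frac d{du}\sqrt Q=2u\dot\mu^2/\sqrt Q\le2\dot\mu$ almost everywhere, and
$$
t\|\dot z(t)\|\le\sqrt{Q(t)}\le\Delta+2(\mu(t)-\mu(0))\le3\Delta.\qquad∎
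$$

To compare the iterates with flow lines, we place them on a time axis. Until the end of the proof of Theorem 1, fix $a\in[1/2,2/3)$ and $K\ge2$. The symbol $\lesssim$ hides factors depending only on $a$. Dividing $f$ and $\overline f$ by $C$ changes neither the iterates nor $S$, so we normalize $C=1$, which gives $L\le1$. Put
$$
\delta:=K^{-a},\qquad\alpha:=K^{a-1},\qquad r_0:=\frac{K\delta}8=\frac1{8\alpha}.
$$
For $K/2\le k\le K$, write (4) as
$$
w_{k+1}=w_k-\eta_k(G_k+E_k),\qquad\eta_k:=\frac1{\beta_k\|G_k\|},\qquad E_k:=\|G_k\|\,b_k(w_k-w_0).
$$
By (3), $\eta_k\ge\delta/4$ and $b_k\le k^{a-1}\le2\alpha$. Also $\|s_k\|\le k$ gives $b_k\|w_k-w_0\|\le k\beta_{k-1}^{-1/a}\le1$, so $\|w_{k+1}-w_k\|\le2/\beta_k\le4\delta$.

Set $t_{K+1}=0$ and $t_k=t_{k+1}-\eta_k$. There are at least $K/2$ intervals $[t_k,t_{k+1})$, so they cover $[-r_0,0)$. On $[t_k,t_{k+1})$, let $w(t)=[x(t);\lambda(t)]$, $G(t)$ and $E(t)$ equal $w_k$, $G_k$ and $E_k$. Let $W(t)=[X(t);\Lambda(t)]$ be the piecewise linear curve with $W(t_k)=w_k$. Both $w$ and $W$ lie in $D$, and
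$$
\dot W=-G-E,\qquad\|G\|\le1,\qquad\|E\|\le4\rho\alpha,\qquad\|W-w\|\le4\delta,\qquad w=w_K\text{ on }[-\delta/4,0). \tag{7}
$$
Finally, let $\Omega(r)$ be the diameter of $W([-r,0])$, and define
$$
\nu:=3a-1\in[1/2,1),\qquad\omega(r):=\sqrt{\delta r}+(\alpha r)^\nu .
$$
Note that $\alpha r\le\omega(r)$ for $r\le r_0$. For $a=1/2$, the next property says that displacement grows only as the square root of elapsed time.

**Property 4.** *For $0<r\le r_0$, $\Omega(r)\lesssim\rho\,\omega(r)$.*

*Proof.* Let $z$ be the flow line started from $W(-r)$ at time $-r$, and let $\Delta=\max_{[-r,0]}\|W-z\|$. Monotonicity gives $\langle G+\dot z,w-z\rangle\ge0$. By (7), almost everywhere on $[-r,0]$,
$$
\frac12\frac d{dt}\|W-z\|^2\le-\langle G+\dot z,W-w\rangle-\langle E,W-z\rangle\le8\delta+4\rho\alpha\Delta .
$$
Thus $\Delta^2\le16\delta r+8\rho\alpha r\Delta$, and so $\Delta\le4\sqrt{\delta r}+8\rho\alpha r\le8\rho\,\omega(r)$.

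The set $z([-r,0])$ has diameter at most $\Omega(r)+2\Delta$. By Property 3, the speed of $z$ on $[-r/2,0]$ is at most $6(\Omega(r)+2\Delta)/r$. For $0<\theta\le1/6$ it follows that
$$
\Omega(\theta r)\le6\theta\big(\Omega(r)+2\Delta\big)+2\Delta\le6\theta\,\Omega(r)+32\rho\,\omega(r).
$$
Choose $\theta$ with $\theta^{1-\nu}=1/12$, and let $R(r)=\Omega(r)/(\rho\,\omega(r))$. Since $\omega(\theta r)\ge\theta^\nu\omega(r)$,
$$
R(\theta r)\le\tfrac12R(r)+32\theta^{-\nu}.
$$
On $[\theta r_0,r_0]$ we have $\Omega\le2\rho$ and $\omega\ge(\theta/8)^\nu$, so $R\le16\theta^{-\nu}$ there. Induction over the intervals $[\theta^{j+1}r_0,\theta^jr_0]$ gives $R\le64\theta^{-\nu}$ on $(0,r_0]$. ∎

Let $A_r[\cdot]$ denote the mean over $[-r,0]$, and let $\Phi(r):=A_r[F(w)]$. We compare these means over shrinking windows, in the manner of Shamir and Zhang [19]. Property 4 controls the extra terms caused by the moving multiplier.

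**Property 5.** *Let $\delta/8\le r\le r_0$, $\|y-x^*\|\le\rho$, and $M=\max_{[-r,0]}\|X-y\|$. Then*
$$
A_r[\overline f(x)]\lesssim\rho\,\omega(r)/r, \tag{8}
$$
$$
\Phi(r)-A_r[F(y,\lambda)]\lesssim M\rho\,\omega(r)/r+\delta, \tag{9}
$$
$$
|\Phi(r)-f^*|\lesssim\rho^2(\alpha+\delta\ln K). \tag{10}
$$

*Proof.* The last coordinate of (7) gives
$$
\dot\Lambda\ge\overline f(x)-4\rho\alpha. \tag{11}
$$
Hence $A_r[\overline f(x)]\le\Omega(r)/r+4\rho\alpha$, which proves (8).

Let $G_x$ be the $x$-part of $G$. By convexity and (7),
$$
F(w)-F(y,\lambda)\le\langle G_x,x-y\rangle\le-\frac12\frac d{dt}\|X-y\|^2+4\rho\alpha M+4\delta .
$$
The function $\frac12\|X-y\|^2$ varies by at most $M\Omega(r)$ on $[-r,0]$, which proves (9).

For (10), we start at $r=r_0$. Since $\delta\le\alpha$, we have $\omega(r_0)/r_0\lesssim\alpha$. Taking $y=x^*$ in (9) gives $\Phi(r_0)-f^*\lesssim\rho^2\alpha$. On $D$,
$$
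F(w)\ge F(x,\lambda^*)-\rho\overline f(x)\ge f^*-\rho\overline f(x),
$$
so (8) gives $f^*-\Phi(r_0)\lesssim\rho^2\alpha$.

Now let $r,r'\in[\delta/8,r_0]$ with $r/2\le r'\le2r$. Since $\delta\lesssim\omega(r)$, Property 4 shows that all values of $w$ and $W$ on the longer of the two windows are at distance $\lesssim\rho\,\omega(r)$ from each other. For $s\in[-r',0)$, we may therefore apply (9) with $y=x(s)$ and $M\lesssim\rho\,\omega(r)$. Using
$$
F(x(s),\lambda(t))=F(w(s))+(\lambda(t)-\lambda(s))\overline f(x(s))
$$
and $\delta\le\omega(r)^2/r$, we get
$$
\Phi(r)-F(w(s))\lesssim\rho^2\omega(r)^2/r+\rho\,\omega(r)\overline f(x(s)).
$$
Average this over $s$ and apply (8) at $r'$. Exchanging the roles of $r$ and $r'$ as well gives
$$
|\Phi(r)-\Phi(r')|\lesssim\rho^2\omega(r)^2/r\lesssim\rho^2\big(\delta+\alpha(\alpha r)^{2\nu-1}\big).
$$
Any $r\in[\delta/8,r_0]$ is reached along $r_0,r_0/2,r_0/4,\dots$ in at most $1+\log_2K$ such comparisons. If $a>1/2$, the terms $(\alpha r)^{2\nu-1}$ form a convergent geometric series. If $a=1/2$, then $\alpha=\delta$. In both cases summing gives (10). ∎

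We can now bound the three errors of the last iterate.

**Theorem 1.** *For each $a\in[1/2,2/3)$ there is a constant $c_a$, depending only on $a$, such that under Assumptions 1 and for all $K\ge2$,*
$$
f(x_K)-f^*\le|F(w_K)-f^*|\le c_aC\rho^2\big(K^{a-1}+K^{-a}\ln K\big),
$$
$$
\overline f(x_K)\le c_aC\rho\,K^{-a/2},\qquad f^*-q(\lambda_K)\le c_aC\rho^2K^{-1/3}.
$$

*Proof.* We keep the normalization $C=1$. The first line follows from (10), because $f(x_K)\le F(w_K)=\Phi(\delta/8)$.

The other two errors are at most $L\rho\le\rho$, so we may assume $K\ge512$. Then $r_1:=K^{2/3-a}$ lies in $[1,r_0]$. The ratio $(\alpha r)^\nu/\sqrt{\delta r}$ is non-decreasing in $r$ and equals $1$ at $r_1$. Hence $\omega(r)\le2\sqrt{\delta r}$ for $r\le r_1$.

For the violation, take $r=1$. On $[-1,0)$ we have $\|x_K-x(t)\|\le\Omega(1)+4\delta$. Since $L\le1$, (8) and Property 4 give
$$
\overline f(x_K)\le A_1[\overline f(x)]+\Omega(1)+4\delta\lesssim\rho\sqrt\delta .
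$$

For the dual gap, take $r=r_1$, so that $\alpha r_1=\sqrt{\delta/r_1}=K^{-1/3}$. By (11), $\dot\Lambda\ge-4\rho\alpha$. On $[-r_1,0)$ we therefore have
$$
\lambda(t)\le\lambda_K+4\rho\alpha r_1+8\delta\le\lambda_K+12\rho K^{-1/3}.
$$
Let $y$ attain $q(\lambda_K)$. As $0\le\overline f(y)\le\rho$,
$$
A_{r_1}[F(y,\lambda)]\le q(\lambda_K)+12\rho^2K^{-1/3}.
$$
Now (9), with $M\le2\rho$, gives $\Phi(r_1)-q(\lambda_K)\lesssim\rho^2K^{-1/3}$. The result follows from (10), since $\alpha+\delta\ln K\lesssim K^{-1/3}$. ∎

The pull towards $w_0$ entered this proof only as the error term $E$. The bounds for $a=1/2$ thus also hold for the plain iteration $w_{k+1}=w_k-\overline G_k/\sqrt{K+1}$, $0\le k\le K$, which stays in $D$ and satisfies (7) with $E=0$.

The following corollary describes the limiting behaviour. Its second part uses the standard argument of iterative regularization [4].

**Corollary 1.** *For $a\in[1/2,2/3)$, the distance from $w_k$ to $S$ tends to zero. If moreover $a>1/2$, then $w_k$ converges to the projection of $w_0$ onto $S$.*

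*Proof.* Let $[x;\lambda]$ be a cluster point of the bounded sequence $w_k$. By Theorem 1, $x$ solves (1), and $x^*$ minimizes $F(\cdot,\lambda)$ on a ball centred at $x^*$. By convexity $x^*$ is a global minimizer, so $[x;\lambda]\in S$.

Now let $a>1/2$, and take $w^*$ to be the projection. The first part gives $\liminf_k\|w_{k+1}-w_0\|\ge\|w^*-w_0\|$. Also $1/\beta_{k-1}=o(b_k)$. Hence (5) becomes
$$
\beta_k\|w_{k+1}-w^*\|^2\le\beta_{k-1}\|w_k-w^*\|^2+o(b_k).
$$
Summing and dividing by $\beta_k$ gives $w_k\to w^*$. ∎

## 4 Lower bounds

Call an instance *elementary* if:

- $f$ is piecewise linear and $4$-Lipschitz;
- there is one inequality constraint, which is affine, $1$-Lipschitz and strictly feasible;
- $w_0=0$ and $\|w^*\|\le3$.

On such instances $C$ and $\rho$ are bounded by absolute constants.

In this section a capital letter denotes a coordinate of the iterate multiplied by $\beta_{k-1}$, as in $U_k=\beta_{k-1}u_k$. When $w_0=0$, step $k$ subtracts $\overline G_k$ from these scaled coordinates. In every example $G_k$ is uniquely determined, so no adversarial choice of subgradients is involved.

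In the first example the iterates bounce across a thin wedge and drift along it. Related uses of oscillation appear in [1, 2].

**Property 6.** *There is a $c>0$ such that, for $a\in[1/2,1)$ and all large $K$, some elementary instance in $\mathbb R^2$ has $\overline f(x_K)\ge cK^{-a/2}$.*

*Proof.* Choose an odd $m$ such that $N:=K-m$ lies in $[K^a/16-2,\,K^a/16]$. Put $\sigma=1/\beta_{m-1}$ and $\theta=\sqrt\sigma$. For large $K$, (3) gives $\sigma\ge K^{-a}/4$, $N\sigma\le1/8$ and $\theta\le1/16$. Since $b_k\le1$,
$$
8\sigma/9\le1/\beta_{k-1}\le\sigma\qquad(m\le k\le K). \tag{12}
$$
Write $x=(u,y)$, impose $u\le0$, and let $f$ be the maximum of
$$
\ell_1=-y,\qquad\ell_2=y-\frac\sigma2,\qquad\ell_3=2y-2\sqrt3\,u-\frac{5\sigma}4,
$$
$$
\ell_4=3y-\frac{5\sigma}4-\frac1{\beta_{m-2}},\qquad\ell_5=-2y-\theta u-\frac\sigma8 .
$$
We have $f\ge\max(\ell_1,\ell_2)\ge-\sigma/4$, with equality throughout at $(0,\sigma/4)$. So we may take $x^*=(0,\sigma/4)$ and $\lambda^*=0$.

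Up to step $m$ we have $u_k=\lambda_k=0$, and $Y_k$ alternates between $0$ and $1$. Indeed, only $\ell_1$ is active at the origin, and only $\ell_4$ is active at $(0,1/\beta_{k-1})$ for odd $k<m$. At $x_m=(0,\sigma)$ only $\ell_3$ is active. Hence $U_{m+1}=\sqrt3/2$, $Y_{m+1}=1/2$ and $\lambda_{m+1}=0$.

We claim that for $j\ge0$ and $k=m+1+j\le K$,
$$
0<u_k\le\theta/8,\qquad0\le\lambda_k\le\theta/64,\qquad|Y_k-(-1)^j/2|\le j\sigma/2. \tag{13}
$$
This holds for $j=0$. Whenever it holds, (12) gives $\sigma/4<(-1)^jy_k<3\sigma/4$, and we have $\theta u_k\le\sigma/8$. There are then two cases.

- If $j$ is even, only $\ell_2$ is active and $G_k=[\lambda_k,1;-u_k]$. The step decreases $U$ by at most $\theta/64$.
- If $j$ is odd, only $\ell_5$ is active and $G_k=[\lambda_k-\theta,-2;-u_k]$. The step increases $U$ by between $\theta/3$ and $\theta/2$.

In both cases $Y$ moves in the direction $-(-1)^j$, by between $1-\sigma/2$ and $1$. So if (13) holds up to some $k<K$, its third part holds at $k+1$. Moreover
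$$
0<U_{k+1}\le1+\frac{N\theta}2\le\frac1{8\theta},\qquad\lambda_{k+1}\le\sigma N\frac\theta8\le\frac\theta{64}.
$$
Since $u_{k+1}\le\theta^2U_{k+1}$, this proves (13).

Each pair of steps increases $U$ by at least $\theta/4$. Therefore
$$
\overline f(x_K)=u_K\ge\frac{8\sigma}9\Big\lfloor\frac{N-1}2\Big\rfloor\frac\theta4\ge cK^{-a/2}.\qquad∎
$$

The second example adapts the construction of Harvey, Liaw, Plan and Randhawa [8] to normalized dual averaging. We write $e_0,e_1,\dots$ for the coordinate vectors, and $y^{(j)}$ for the coordinates of $y$.

**Property 7.** *For $a\in[1/2,1)$ and $K\ge2$, some elementary instance has*
$$
f(x_K)-f^*\ge\tfrac14K^{a-1}+\tfrac1{32}K^{-a}\ln K.
$$

*Proof.* Use the constraint $-1\le0$, so that $\overline f\equiv0$. Let $\theta=K^{a-1}/2$, and let $c_j=\frac1{4(K-j)}$ for $0\le j<K$. For $0\le k\le K$ put
$$
g_k=\sum_{j<k}c_je_j-\gamma_ke_k,\qquad\gamma_k=\Big(1-\theta^2-\sum_{j<k}c_j^2\Big)^{1/2}\ge\frac34 .
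$$
For $x=(y,u)\in\mathbb R^{K+1}\times\mathbb R$ and a small $\varepsilon>0$, define
$$
f(x)=\theta\max(1-u,0)+\max\Big(0,\ \max_{0\le i\le K}\{\langle g_i,y\rangle+(K+1-i)\varepsilon\}\Big).
$$
The $g_i$ are linearly independent, so $f^*=0$ is attained at a point with $u=1$ and $\|y\|=O(\varepsilon)$.

Let $k\le K$, and suppose that $G_i$ is the unit vector $[g_i,-\theta;0]$ for all $i<k$. Then $u_k=k\theta/\beta_{k-1}\le1/2$ and $y_k^{(j)}=0$ for $j\ge k$. For $j<k$,
$$
Y_k^{(j)}=\gamma_j-(k-1-j)c_j\ge1/2.
$$
Thus $\langle g_i,y_k\rangle$ takes one non-negative value for all $i\ge k$, and is strictly smaller for $i<k$. For small $\varepsilon$ only piece $k$ is active, which continues the induction. At $k=K$,
$$
f(x_K)\ge\frac\theta2+\frac1{2\beta_{K-1}}\sum_{j<K}c_j,
$$
and (3) gives the claim. ∎

In the third example the multiplier first rests exactly at its least optimal value. It then slides below that value while the scaled violation is held fixed.

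**Property 8.** *For $a=1/2$ and all large $K$, some elementary instance has $f^*-q(\lambda_K)\ge K^{-1/3}/64$.*

*Proof.* Let $\mu=1/4$, $N=\lceil K^{2/3}\rceil$ and $m=K-1-N$. Write $x=(y,u,v)\in\mathbb R^K\times\mathbb R^2$ and $z=v/\sqrt2-u$. Impose $u\le0$, and for a small $\varepsilon>0$ let
$$
f(x)=-\mu u+\max\Big(-K^{-1/2},\ \max_{0\le i<K}\{-\gamma_iy^{(i)}-\pi_iz-i\varepsilon\}\Big).
$$
The second column of the following table defines $\pi_k$. We claim that the other columns describe the iterates.

| $k$ | $\pi_k$ | $U_k$ | $\lambda_k$ | $Z_k$ |
|---|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ | $0$ |
| $1$ | $2\mu$ | $2\mu$ | $0$ | $-2\mu$ |
| $2\le k<m$ | $0$ | $\mu$ | $\mu$ | $0$ |
| $m$ | $\mu/2$ | $\mu$ | $\mu$ | $0$ |
| $m<k\le K$ | $\frac\mu2\big(1-\frac{\beta_m}{\beta_{k-1}}\big)$ | $\mu/2$ | $\mu-\pi_k$ | $\frac{3\mu}4+\frac12\sum_{m<i<k}\pi_i$ |

If row $k$ is correct and only piece $k$ is active at $x_k$, then
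$$
G_k=[-\gamma_ke_k,\ \pi_k+\lambda_k-\mu,\ -\pi_k/\sqrt2;\ -u_k].
$$
Using the tabulated values, define $\gamma_k>0$ by $\|G_0\|=1/2$ and $\|G_k\|=1$ for $k\ge1$. Then $\gamma_0^2=3/16$, and $\gamma_k^2\ge1-7\mu^2=9/16$ for $k\ge1$.

Step $0$ subtracts $2G_0$ and produces row $1$. For $k\ge1$ the step is
$$
U_{k+1}=U_k+\mu-\pi_k-\lambda_k,\qquad V_{k+1}=V_k+\frac{\pi_k}{\sqrt2},\qquad\beta_k\lambda_{k+1}=\beta_{k-1}\lambda_k+b_kU_k,
$$
and substitution produces row $k+1$.

It remains to check which piece is active. The difference $\beta_{K-1}-\beta_m$ is a sum of $N$ terms lying between $1/\beta_{K-1}$ and $1/\beta_m$. For large $K$, (3) therefore gives
$$
\frac{\mu N}{8K}\le\pi_K\le\frac{\mu N}K,\qquad\pi_kZ_k\le\mu^2\Big(\frac NK+\frac{N^3}{2K^2}\Big)\le\mu^2\quad(k>m). \tag{14}
$$
First take $\varepsilon=0$. At $x_k$, piece $k$ minus piece $i$, multiplied by $\beta_{k-1}$, equals
$$
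(\pi_i-\pi_k)Z_k+\gamma_iY_k^{(i)}.
$$
For $i>k$, the first term is non-negative by the table, and the second is zero. For $i<k$, the first term is at least $-\mu^2$ and the second is at least $3/8$, so the sum is positive. Piece $k$ itself equals $-\pi_kZ_k/\beta_{k-1}$, which exceeds $-K^{-1/2}$ by the table and (14). A small $\varepsilon>0$ thus makes piece $k$ the only active one, and the claim is proved.

Let $x^*$ have $y^{(i)}=K^{-1/2}/\gamma_i$ and $u=v=0$. Then $F(x,\mu)\ge-K^{-1/2}=f(x^*)$ for all $x$. So $w^*=[x^*;\mu]$ lies in $S$, and $\|w^*\|\le3$. The point $x^*+(0,1/2,1/\sqrt2)$ is within distance $1$ of $x^*$ and has $z=0$. There $F(\cdot,\lambda_K)$ equals $f^*-\pi_K/2$, and (14) finishes the proof. ∎

This example also shows that $\lambda_k$ need not be monotone, contrary to a passing remark in [12]. The proofs there need only $\lambda_k\ge0$.

**Theorem 2.** *Consider the worst case over elementary instances as $K\to\infty$.*

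1. *For $a=1/2$, the objective gap, dual gap and violation of $w_K$ have the exact orders $\ln K/\sqrt K$, $K^{-1/3}$ and $K^{-1/4}$.*
2. *For $1/2<a<2/3$, the objective gap and violation have the exact orders $K^{a-1}$ and $K^{-a/2}$.*
3. *For every $\gamma<1/3$, some $a$ makes all three errors $O(K^{-\gamma})$. No $a\in[1/2,1)$ makes them all $o(K^{-1/3})$.*

*Proof.* The upper bounds come from Theorem 1, and the lower bounds from Properties 6–8. For the last statement, note that $\min(1-a,a/2)\le1/3$ for every $a$. ∎

Finally, the condition $a>1/2$ in Corollary 1 cannot be dropped. The example is unconstrained, so it applies to Nesterov's original method as well.

**Theorem 3.** *Let $a=1/2$ and $\overline f\equiv0$. There are a Lipschitz convex function on $\mathbb R^2$ which attains its minimum, and a starting point, for which the sequence $x_k$ does not converge.*

*Proof.* Let $\tau_j=2^{-j^2}$ for $j\ge1$, and $\tau_0=\infty$. Define $\kappa_1=1$ and $\kappa_{j+1}=\kappa_j\tau_j/(2\tau_j-\tau_{j+1})$, so that $\kappa_j$ decreases to $0$. Put
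$$
f(u,y)=\sup_{j\ge1}\ \kappa_j\big(|y|-\tau_j(1+u)\big).
$$
This function is convex, Lipschitz and non-negative, and $f(0,0)=0$.

For $u\ge0$ and $t=|y|/(1+u)>0$, piece $j$ minus piece $j+1$ equals $(1+u)(\kappa_j-\kappa_{j+1})(t-2\tau_j)$. On the region $2\tau_j<t<2\tau_{j-1}$, the function $f$ therefore equals piece $j$, and its gradient is a positive multiple of $(-\tau_j,\operatorname{sign}y)$.

Start from $x_0=(0,y_0)$, with $y_0\in(0,1/4)$ transcendental. The numbers $\beta_k$ and the normalized gradients above are algebraic. By induction, $u_k\ge0$ is algebraic and $y_k$ is transcendental. So $t_k=|y_k|/(1+u_k)$ always lies in one of the open regions. Let $\sigma_k$ be the corresponding value of $\tau_j$, which satisfies $\sigma_k\le\min(t_k/2,1/2)$. By (4),
$$
U_{k+1}=U_k+\frac{\sigma_k}{\sqrt{1+\sigma_k^2}},\qquad Y_{k+1}=Y_k-\frac{\operatorname{sign}Y_k}{\sqrt{1+\sigma_k^2}}+b_ky_0 .
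$$
Each step moves $Y$ towards zero, and possibly past it, by between $1/2$ and $2$. Hence
$$
|Y_k|\le2,\qquad\max(|Y_k|,|Y_{k+1}|)\ge1/4. \tag{15}
$$
It follows that $\sigma_k\le1/\beta_{k-1}$. So $U_k\le\sum_{i<k}1/\beta_{i-1}\le\beta_{k-1}$, that is, $u_k\le1$.

Take $K=2^{-12}\tau_j^{-2}$ with $j\ge3$, which is an even integer. For $k\le K$, (3) gives $\beta_{k-1}\le2\sqrt K=1/(32\tau_j)$. By (15), at least half of the indices $k<K$ have $t_k\ge1/(8\beta_{k-1})>2\tau_j$, and hence $\sigma_k\ge\tau_j$. Therefore
$$
u_K\ge\frac{K\tau_j/4}{2\sqrt K}=2^{-9}.
$$

Now take $K'=1/(\tau_j\tau_{j+1})$. At $k=\tau_j^{-2}$ we have $U_k\le\beta_{k-1}\le2/\tau_j$. From that index on, $t_k\le2/\sqrt k\le2\tau_j$, so $\sigma_k\le\tau_{j+1}$. Therefore
$$
u_{K'}\le\frac{2/\tau_j+K'\tau_{j+1}}{\sqrt{K'}}=3\sqrt{\tau_{j+1}/\tau_j}.
$$
Letting $j\to\infty$ gives $\liminf_ku_k=0$ and $\limsup_ku_k\ge2^{-9}$. ∎

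## 5 Conclusion

Merging the constraints into one non-negative function, as in [12], is enough to make the unaveraged iterates approach the saddle set. This needs no smoothness, global Lipschitz bound or augmentation. For the original method, dropping the average costs a logarithmic factor in the objective gap and halves the exponent of the violation, and the iterates may have no limit. Taking $1/2<a<2/3$ gives a limit and a better common rate.

We have not determined whether the rate $K^{-1/3}$ is attained at $a=2/3$, or whether the dual bound is sharp for $a>1/2$.
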